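# Stability of regularized robust portfolio execution: the order of the best Hölder constant

Claude

*Autonomous unpublished manuscript*

**Abstract** Moazeni, Coleman and Li stabilize a robust portfolio execution problem by discarding all price impact matrices whose Hessian has an eigenvalue below a parameter $\rho$. Their main theorem asserts, without a rate, that the resulting strategy depends continuously on the uncertainty set. We study the same model: linear impact, deterministic strategies and convex compact uncertainty sets, with or without a ban on buying. When $\rho$ lies strictly below its largest admissible value, we prove a $1/2$-Hölder estimate in the Hausdorff distance, with an explicit constant that does not depend on the number of assets. For seven or more assets, and under a mild normalization, this constant is optimal up to an absolute factor in all of its parameters simultaneously. At the largest admissible $\rho$ the continuity assertion is false in general, and we determine exactly when it holds. We also sharpen both Lipschitz bounds in the original theorem. Finally, when buying is allowed, the exponent $1/2$ cannot be improved even for interval uncertainty sets and two assets.

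**Keywords** Robust optimization · Hölder stability · Portfolio execution · Price impact

## 1 Introduction

A robust decision inherits the errors made in specifying the uncertainty set. For the execution model of Almgren and Chriss [1], Moazeni, Coleman and Li [9] observed that these errors can be strongly amplified. Building on their sensitivity analysis of the nominal problem [8], they restricted the uncertainty set to impact matrices whose Hessian has smallest eigenvalue at least $\rho>0$. Parts (a) and (b) of their Theorem 6.2 bound the change in the strategy by the change in the worst case matrices. Part (c) states that the strategy converges when the uncertainty set converges.

This result leaves open how accurately the set must be known. The worst case matrices can jump under a small perturbation of the set, so (a) and (b) yield no rate in (c). Their constants also grow quickly with the number of assets $m$ and the number of periods $N$.

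Stability with respect to uncertainty sets has been studied in general settings, see, e.g., [4, 13]. Chan and Mar [3] prove Lipschitz continuity of optimal values and approximate solution sets for robust linear problems. Quantitative results for distributionally robust problems appear in [10, 14]. For the present problem, if some scenario satisfies the eigenvalue constraint strictly, a square root rate follows from two classical tools: Robinson's error bound [11] and quadratic growth [2, Sect. 4.4]. We do not claim that observation as new. It does not identify the size of the best constant, and it says nothing when strict feasibility fails.

We make three contributions. Firstly, we determine the order of the best Hölder constant. Suppose that two uncertainty sets, at Hausdorff distance $\delta$, have radius at most $\Lambda$ and each contain a scenario with smallest eigenvalue at least $\rho_*>\rho$. Then their strategies satisfy

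$$
\frac{\|z_u-z_{\bar u}\|}{\|\bar S\|}\le 20\sqrt{\frac{E\,\delta}{N\beta\,(\rho_*-\rho)}} .
$$

Here $\bar S$ is the initial portfolio, and $\beta$ and $E$ are given explicitly in (8) and (9). If $m\ge7$ and $N\rho_*\le\Lambda$, the estimate is false with $1/125$ in place of $20$, for every choice of the remaining parameters. The condition $N\rho_*\le\Lambda$ is mild, since $N\rho_*\le20\Lambda$ always holds.

Secondly, we show that Theorem 6.2(c) of [9] can fail at the largest admissible $\rho$, and we replace it by a necessary and sufficient condition. Thirdly, we strengthen parts (a) and (b) of that theorem. The new form of (b) is optimal up to a factor $14$ for $m\ge2$.

The paper proceeds as follows. Sect. 2 describes the model, and Sect. 3 derives two consequences of the eigenvalue constraint. The stability bounds are proved in Sect. 4 and their optimality in Sect. 5. Implications are discussed in Sect. 6, and Sect. 7 concludes.

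## 2 The execution model

A portfolio $\bar S\in\mathbb R^m\setminus\{0\}$ is liquidated in $N\ge2$ periods of length $\tau=T/N$. The holdings are $x_0=\bar S,x_1,\dots,x_N=0$, and the trades are $n_k=x_{k-1}-x_k$. We write $z=(x_1,\dots,x_{N-1})$ and $n=(n_1,\dots,n_N)$. The feasible set $\mathcal R$ is either $\mathcal R_0=\mathbb R^{m(N-1)}$ or, for $\bar S\ge0$, the set $\mathcal R_c$ on which all $n_k\ge0$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

A *scenario* $p=(H,G)$ consists of a temporary and a permanent $m\times m$ impact matrix. Given a covariance matrix $C\succeq0$ and a risk aversion parameter $\mu\ge0$, the objective is $\Upsilon(z,p)=\Upsilon_0(z,p)+r(z)$, where

$$
\Upsilon_0(z,p)=\sum_{k=1}^N x_k^TGn_k+\frac1\tau\sum_{k=1}^N n_k^THn_k,\qquad r(z)=\mu\tau\sum_{k=1}^{N-1}x_k^TCx_k .
$$

Let $\Theta=\frac1\tau(H+H^T)-G$ have symmetric part $M$ and skew part $A$. Then $\|A\|\le\|G\|$, and

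$$
\nabla_{x_k}\Upsilon=\Theta^Tn_{k+1}-\Theta n_k+2\mu\tau Cx_k. \tag{1}
$$

Let $\Sigma$ be the lower shift matrix of order $N-1$, and put $L=2I-\Sigma-\Sigma^T$ and $K=\Sigma^T-\Sigma$. The Hessian of $\Upsilon_0$ is $W_p=L\otimes M+K\otimes A$. Its smallest eigenvalue $\lambda(p)$ is concave in $p$. We set

$$
\theta=\pi/N,\qquad \ell=\lambda_{\min}(L)=4\sin^2(\theta/2)\in[8/N^2,\,10/N^2].
$$

Scenarios are measured in the norm

$$
|p|=\tfrac2T\|H\|+\|G\|,
$$

and $\mathrm{Haus}$ is the associated Hausdorff distance. The distance $\mathrm{Haus}_d$ of [9] has $2/\tau$ in place of $2/T$, so $\mathrm{Haus}\le\mathrm{Haus}_d$. We prove upper bounds for $\mathrm{Haus}$ and lower bounds for $\mathrm{Haus}_d$, so that each holds for both distances.

For $y\in\mathbb R^{m(N-1)}$, with $y_0=y_N=0$, define the *trade norm* by

$$
\|y\|_{\rm tr}^2=N\sum_{k=1}^N\|y_k-y_{k-1}\|^2=N\,y^T(L\otimes I)y .
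$$

It satisfies $\max_k\|y_k\|\le\frac12\|y\|_{\rm tr}$. Since $\|x_k\|\le\sum_{j>k}\|n_j\|$, the Cauchy–Schwarz inequality gives

$$
|\Upsilon_0(z,p)|\le\tfrac12|p|\,N\|n\|^2,\qquad |y^TW_py|\le|p|\,\|y\|_{\rm tr}^2. \tag{2}
$$

The second inequality is the first one applied with zero initial holdings.

Let $z^\circ$ be the naive strategy, $n_k=\bar S/N$. For $z=z^\circ+y$ we have $N\|n\|^2=\|\bar S\|^2+\|y\|_{\rm tr}^2$ and, by (1),

$$
\Upsilon_0(z,p)=\Upsilon_0(z^\circ,p)+\tfrac12y^TW_py-\frac2N\sum_{k=1}^{N-1}y_k^TA\bar S. \tag{3}
$$

## 3 Consequences of the regularization constraint

For a convex compact set $\mathcal U$ of scenarios and $\rho>0$, let

$$
\mathcal V(\mathcal U)=\{p\in\mathcal U:\lambda(p)\ge\rho\},\qquad F_u(z)=\max_{p\in\mathcal V(\mathcal U)}\Upsilon(z,p),\qquad \Phi_u=\min_{z\in\mathcal R}F_u(z).
$$

The set $\mathcal V(\mathcal U)$ is nonempty exactly when $\rho\le\rho_{\max}(\mathcal U):=\max_{\mathcal U}\lambda$. In that case $F_u$ has a unique minimizer $z_u$ on $\mathcal R$, and there is a scenario $p_u$ such that $(z_u,p_u)$ is a saddle point of $\Upsilon$ on $\mathcal R\times\mathcal V(\mathcal U)$ [9, Proposition 4.1]. The subscript $\bar u$ refers to a second set $\bar{\mathcal U}$.

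The constraint $\lambda(p)\ge\rho$ is a statement about holdings. Our first lemma shows that it also controls trades, however ill conditioned $M$ may be. The difficulty is the skew part $A$, which can make round trips profitable [7, 12]. The lemma can be viewed as a matrix relative of the discrete Wirtinger inequalities in [6].

**Lemma 3.1** *If $\lambda(p)\ge0$, then*

$$
W_p\succeq\frac{\lambda(p)}{2\sin^2\theta}\,L\otimes I,\qquad\text{and hence}\qquad y^TW_py\ge\frac{N\lambda(p)}{20}\|y\|_{\rm tr}^2. \tag{4}
$$

*In particular, $N\lambda(p)\le20|p|$. Moreover,*

$$
\lambda(p')\ge\lambda(p)-20|p-p'|/N\quad\text{whenever the right side is positive.} \tag{5}
$$

*Proof* For $N=2$ we have $L=2$, and (4) is immediate. For $N\ge3$, define the Hermitian matrices

$$
B=M+i\cot\theta\,A,\qquad \Pi=\tfrac12(L-i\tan\theta\,K)=I-\frac{e^{-i\theta}\Sigma+e^{i\theta}\Sigma^T}{2\cos\theta}.
$$

Then $\Pi+\bar\Pi=L$ and $W_p=\Pi\otimes B+\bar\Pi\otimes\bar B$. Conjugation by $\mathrm{diag}(e^{-ik\theta})$ shows that $\Pi$ has eigenvalues $1-\cos j\theta/\cos\theta\ge0$, $1\le j<N$, and has the null vector

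$$
f_k=e^{-ik\theta}\sin k\theta=(1-e^{-2ik\theta})/(2i).
$$

We have $\|f\|^2=N/2$ and $f^*\bar\Pi f=f^*Lf=N\sin^2\theta$. Testing $W_p$ on the vectors $f\otimes v$ therefore gives $\bar B\succeq\kappa I$, with $\kappa=\lambda(p)/(2\sin^2\theta)$. The same bound holds for $B$. Hence

$$
W_p-\kappa L\otimes I=\Pi\otimes(B-\kappa I)+\bar\Pi\otimes(\bar B-\kappa I)\succeq0 .
$$

Since $2\sin^2\theta\le20/N^2$, this proves (4). Comparing (4) with (2) gives $N\lambda(p)\le20|p|$. For $\lambda(p)>0$, it also gives

$$
W_{p'}\succeq\Big(1-\frac{20|p-p'|}{N\lambda(p)}\Big)W_p,
$$

which implies (5). □

Put $\nu=2\mu\tau\lambda_{\min}(C)$ and

$$
Q(y)=\max\Big\{(\rho+\nu)\|y\|^2,\ \frac{N\rho}{20}\|y\|_{\rm tr}^2\Big\}. \tag{6}
$$

If $\lambda(p)\ge\rho$, Lemma 3.1 gives $y^T\nabla_z^2\Upsilon(z,p)\,y\ge Q(y)$. Since $z_u$ minimizes $\Upsilon(\cdot,p_u)\le F_u$ over $\mathcal R$, with value $\Phi_u$,

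$$
F_u(z)-\Phi_u\ge\tfrac12Q(z-z_u),\qquad z\in\mathcal R. \tag{7}
$$

For $\Lambda>0$ and $\rho_*\ge\rho$, let $\mathfrak U(\Lambda,\rho_*)$ be the class of convex compact sets $\mathcal U$ with $\max_{\mathcal U}|p|\le\Lambda$ and $\rho_{\max}(\mathcal U)\ge\rho_*$. This class is empty unless $N\rho_*\le20\Lambda$. Define

$$
\sigma=\rho_*-\rho,\quad \beta=\rho+\nu,\quad \beta_*=\rho_*+\nu,\quad \omega=\min\Big\{N,\sqrt{1+\mu T\lambda_{\max}(C)/\Lambda}\Big\}, \tag{8}
$$

$$
E=\begin{cases}\Lambda\omega+\Lambda^2/(N\beta_*),&\mathcal R=\mathcal R_0,\\ \Lambda\omega,&\mathcal R=\mathcal R_c.\end{cases} \tag{9}
$$

The next lemma shows that $E$ bounds the relevant costs from both sides.

**Lemma 3.2** *Let $\|\bar S\|=1$ and $\mathcal U\in\mathfrak U(\Lambda,\rho_*)$. Then $\Phi_u\le E$. If $q\in\mathcal U$ and $\lambda(q)\ge\rho_*$, then*

$$
\Upsilon(z,q)+4E\ge\frac{N^2\rho_*}{80}\|n\|^2,\qquad z\in\mathcal R. \tag{10}
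$$

*Proof* Liquidate evenly during the first $j=\lceil N/\omega\rceil$ periods. This strategy is feasible, and $\Upsilon_0\le\Lambda N/(2j)\le\Lambda\omega/2$ by (2). Its risk term is at most $\mu\tau\lambda_{\max}(C)(j-1)/2$. This vanishes if $\omega=N$, and is at most $\Lambda\omega/2$ otherwise. Thus $\Phi_u\le\Lambda\omega\le E$.

For (10) we use (3), in which $\Upsilon_0(z^\circ,q)\ge-\Lambda/2$. As $\bar S^TA\bar S=0$, the linear term can be written in two ways:

$$
\mathcal L:=\frac2N\sum_k y_k^TA\bar S=\frac2N\sum_k x_k^TA\bar S .
$$

On $\mathcal R_c$ we have $\|x_k\|\le1$, so $|\mathcal L|\le2\Lambda$. On $\mathcal R_0$, put $s=\min\{\|y\|,\|z\|\}$. Then

$$
|\mathcal L|\le\frac{2\Lambda s}{\sqrt N}\le\frac{\beta_*s^2}4+\frac{4\Lambda^2}{N\beta_*}\le\frac14y^TW_qy+r(z)+\frac{4\Lambda^2}{N\beta_*}.
$$

In both cases $\Upsilon(z,q)+4E\ge\frac14y^TW_qy+\Lambda$. By Lemma 3.1, the right side is at least $\frac{N\rho_*}{80}(\|y\|_{\rm tr}^2+1)$, which is the right side of (10). □

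## 4 Stability of the regularized robust strategy

We now state the main result. The matrices $\Theta_u$ and $\Theta_{\bar u}$ belong to the worst case scenarios $p_u$ and $p_{\bar u}$.

**Theorem 4.1** *Let $0<\rho\le\rho_*$ and $\mathcal U,\bar{\mathcal U}\in\mathfrak U(\Lambda,\rho_*)$. Put $\vartheta=\|\Theta_u-\Theta_{\bar u}\|$ and $\delta=\mathrm{Haus}(\mathcal U,\bar{\mathcal U})$.*

(a) *If $\mathcal R=\mathcal R_0$, then*

$$
\frac{\|z_u-z_{\bar u}\|}{\|\bar S\|}\le\frac\vartheta\beta\min\Big\{1+\frac{4\|\Theta_u\|}\beta,\ \frac{40}N\sqrt{\frac E{\rho_*}}\Big\}.
$$

(b) *If $\mathcal R=\mathcal R_c$, then*

$$
\frac{\|z_u-z_{\bar u}\|}{\|\bar S\|}\le\frac{2\vartheta}\beta\min\Big\{1,\Big(\frac{20\beta}{N^2\rho}\Big)^{1/4}\Big\}.
$$

(c) *If $\rho<\rho_*$, then for either feasible set and every value of $\delta$,*

$$
\frac{\|z_u-z_{\bar u}\|}{\|\bar S\|}\le20\sqrt{\frac{E\delta}{N\beta\sigma}},\qquad
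\frac{\|z_u-z_{\bar u}\|_{\rm tr}}{\|\bar S\|}\le90\sqrt{\frac{E\delta}{(N\rho)(N\sigma)}}. \tag{11}
$$

*Moreover, the losses caused by using the wrong set satisfy*

$$
[F_u(z_{\bar u})-\Phi_u]+[F_{\bar u}(z_u)-\Phi_{\bar u}]\le\frac{400E\delta}{N\sigma}\|\bar S\|^2. \tag{12}
$$

*Proof* By homogeneity, assume $\|\bar S\|=1$. Put $y=z_u-z_{\bar u}$ and $X=\Theta_{\bar u}-\Theta_u$, and let $n$ be the trades of $z_u$. We add the first order optimality conditions of the two nominal problems, as in the usual argument for strongly monotone variational inequalities [5]. By (1), this gives

$$
Q(y)\le\sum_{k=1}^{N-1}y_k^T(X^Tn_{k+1}-Xn_k). \tag{13}
$$

(a) The vector with blocks $X^Tn_{k+1}-Xn_k$ has norm at most $\vartheta(1+4\|z_u\|)$, and also at most $2\vartheta\|n\|$. The stationarity equation gives $\|z_u\|\le\|\Theta_u\|/\beta$. For $q$ as in Lemma 3.2 we have $\Upsilon(z_u,q)\le\Phi_u\le E$, so (10) gives $\|n\|^2\le400E/(N^2\rho_*)$. Both bounds now follow from (13) and $Q(y)\ge\beta\|y\|^2$.

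(b) The trades are nonnegative and sum to $\bar S$. Thus $\|n\|\le1$, which gives $\|y\|\le2\vartheta/\beta$.

For the second bound, a scalar sequence with $f_0=f_N=0$ satisfies the discrete Agmon inequality

$$
\max_kf_k^2\le\tfrac12\sum_j|f_j^2-f_{j-1}^2|\le\|f\|\Big(\sum_j(f_j-f_{j-1})^2\Big)^{1/2}.
$$

Applying it to each coordinate of $X^Ty_k$, and using Cauchy–Schwarz twice, we obtain

$$
\Big|\sum_ky_k^TXn_k\Big|\le\sum_{i=1}^m\bar S_i\max_k|(X^Ty_k)_i|\le\vartheta\Big(\frac{\|y\|\,\|y\|_{\rm tr}}{\sqrt N}\Big)^{1/2}.
$$

The other term in (13) obeys the same bound. By (6),

$$
Q(y)\le2\vartheta\,Q(y)^{1/2}\Big(\frac{20}{\beta N^2\rho}\Big)^{1/4}.
$$

Together with $\beta\|y\|^2\le Q(y)$, this proves (b).

(c) Put $\kappa=40\delta/(N\sigma)$. We claim the multiplicative comparison

$$
F_u(z)+4E\le(1+\kappa)\,(F_{\bar u}(z)+4E),\qquad z\in\mathcal R. \tag{14}
$$

Take $p\in\mathcal V(\mathcal U)$. Choose $\bar p,q\in\bar{\mathcal U}$ with $|p-\bar p|\le\delta$ and $\lambda(q)\ge\rho_*$. Following Robinson [11], we mix with the strictly feasible point $q$:

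$$
p'=\frac{p+\kappa q}{1+\kappa},\qquad p''=\frac{\bar p+\kappa q}{1+\kappa}\in\bar{\mathcal U}.
$$

Concavity gives $\lambda(p')\ge\rho+\kappa\sigma/(1+\kappa)$, and $|p'-p''|\le\delta/(1+\kappa)$. By (5), $p''\in\mathcal V(\bar{\mathcal U})$. Since $\Upsilon$ is affine in the scenario, (2) and (10) yield

$$
\begin{aligned}
(1+\kappa)(F_{\bar u}(z)+4E)&\ge\Upsilon(z,\bar p)+4E+\kappa\,(\Upsilon(z,q)+4E)\\
&\ge\Upsilon(z,p)+4E+\Big(\frac{\kappa N\rho_*}{80}-\frac\delta2\Big)N\|n\|^2,
\end{aligned}
$$

where $n$ now denotes the trades of $z$. The last term is nonnegative because $\rho_*\ge\sigma$. Maximizing over $p$ proves (14).

Evaluate (14) at $z_{\bar u}$, and add the same inequality with the two sets exchanged. The left side of (12) is then at most

$$
\kappa(\Phi_u+\Phi_{\bar u}+8E)\le10\kappa E.
$$

This is (12). By (7), the left side of (12) is at least $Q(y)$, and (11) follows. □

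Part (c) requires a positive margin $\sigma$. Without one, the convergence asserted in [9, Theorem 6.2(c)] can fail.

*Example 4.1* Let $m=N=T=2$, $\bar S=(1,1)^T$, $\mu C=I$, $G=0$ and $\rho=4$. Consider the segments

$$
\mathcal U_\epsilon=\{H=\mathrm{diag}(1-\epsilon(h-1),\,h):1\le h\le2\}.
$$

Here $W_p=4H$. An asset with diagonal entry $h$ has cost $h(1-x)^2+hx^2+x^2$, which is minimized at $x=h/(2h+1)$. For $\epsilon=0$ every scenario is retained, and the robust strategy is $(1/3,2/5)$. For every $\epsilon>0$ only $H=I$ is retained, and the strategy is $(1/3,1/3)$. This holds for both $\mathcal R_0$ and $\mathcal R_c$, although $\mathcal U_\epsilon\to\mathcal U_0$.

The proof in [9] uses convergence of the regularized sets, which does not follow from convergence of the original sets. The next theorem gives the correct statement. Let $z(p)$ be the minimizer of $\Upsilon(\cdot,p)$ over $\mathcal R$.

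**Theorem 4.2** *Let $\mathcal U$ be convex and compact, with $0<\rho\le\rho_{\max}(\mathcal U)$. Let $\bar{\mathcal U}\to\mathcal U$ through convex compact sets with $\mathcal V(\bar{\mathcal U})\ne\emptyset$.*

(a) *If $\rho<\rho_{\max}(\mathcal U)$, then $\|z_{\bar u}-z_u\|=O(\mathrm{Haus}(\mathcal U,\bar{\mathcal U})^{1/2})$.*

(b) *If $\rho=\rho_{\max}(\mathcal U)$, the possible limits of $z_{\bar u}$ are exactly the strategies $z(p)$ with $p\in\mathcal V(\mathcal U)$. Thus the strategy is continuous at $\mathcal U$ if and only if all of these coincide.*

*Proof* (a) Choose $\rho<\rho_*<\rho_{\max}(\mathcal U)$ and $\Lambda>\max_{\mathcal U}|p|$. All convex compact sets near $\mathcal U$ belong to $\mathfrak U(\Lambda,\rho_*)$, so Theorem 4.1(c) applies.

(b) The scenarios $p_{\bar u}$ are bounded, and their cluster points lie in $\mathcal V(\mathcal U)$. The map $z(\cdot)$ is continuous on $\{\lambda\ge\rho\}$, by Theorem 4.1(a) and (b) for singletons. Hence the strategies $z_{\bar u}=z(p_{\bar u})$ are bounded, and all their cluster points have the stated form.

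Conversely, fix $p\in\mathcal V(\mathcal U)$. The scenario $p_I=(\frac\tau2I,0)$ has Hessian $L\otimes I\succeq\ell I$. The sets

$$
\bar{\mathcal U}=\mathrm{conv}\big(\{p\}\cup(\mathcal U-\epsilon p_I)\big)
$$

tend to $\mathcal U$ as $\epsilon\downarrow0$. Every point of $\bar{\mathcal U}$ other than $p$ has the form $p'-\alpha\epsilon p_I$, with $p'\in\mathcal U$ and $\alpha>0$. Its smallest eigenvalue is at most $\rho-\alpha\epsilon\ell$. Therefore $\mathcal V(\bar{\mathcal U})=\{p\}$ and $z_{\bar u}=z(p)$. □

## 5 Optimality of the stability bounds

In this section, a matrix $\Theta=M+A$ is realized by $H=\frac\tau2M$ and $G=-A$, unless stated otherwise. Then

$$
|p|=\frac{\|M\|}N+\|A\|,\qquad \Upsilon_0=\frac12\sum_kn_k^TMn_k-\sum_kx_k^TAx_{k-1}.
$$

For a pair of assets we identify $\mathbb R^2$ with $\mathbb C$, and write $J$ for multiplication by $i$. If $\Theta$ is multiplication by $\zeta\in\mathbb C$, the Hessian is tridiagonal Toeplitz with diagonal $2\,\mathrm{Re}\,\zeta$ and subdiagonal $-\zeta$. Its smallest eigenvalue is

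$$
\lambda[\zeta]=2\,\mathrm{Re}\,\zeta-2|\zeta|\cos\theta. \tag{15}
$$

Two auxiliary lemmas prepare the construction. The first concerns the nominal strategy for a single asset.

**Lemma 5.1** *Let $\gamma\ge0$ and $\gamma'=\gamma+4/N^2$. Let $\xi_0=1$, $\xi_N=0$ and $\xi_{k-1}+\xi_{k+1}=(2+\gamma)\xi_k$ for $0<k<N$. Put $\phi_k=\xi_{k-1}-\xi_k$ and $f_k=k\xi_k$. Then $\phi_k>0$, $((L+\gamma I)f)_k=\phi_k+\phi_{k+1}$, and*

$$
f^T(L+\gamma I)f\le4\gamma'\|f\|^2,\qquad \|f\|\ge\frac{\|\phi\|}{2\gamma'},\qquad \|\phi\|^2\ge\tfrac15\min\{1,\sqrt{\gamma'}\}.
$$

*Proof* The sequence $\xi_k$ is proportional to $\sinh((N-k)\alpha)$, where $2\cosh\alpha=2+\gamma$, or is linear if $\gamma=0$. Thus $\phi_1\ge\dots\ge\phi_N>0$. The formula for $(L+\gamma I)f$ follows by substitution. It gives

$$
Y:=\sum_{k=1}^N\xi_k\xi_{k-1}=f^T(L+\gamma I)f\le2\|f\|\|\phi\|.
$$

Multiplying $\phi_k-\phi_{k+1}=\gamma\xi_k$ by $\phi_k+\phi_{k+1}=\xi_{k-1}-\xi_{k+1}$ shows that $\phi_k^2-\gamma\xi_k\xi_{k-1}$ is constant. Hence $\|\phi\|^2=N\phi_N^2+\gamma Y$. Also $\xi_k\ge(N-k)\phi_N$, so

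$$
Y\ge\phi_N^2(N^3-N)/3\ge N^3\phi_N^2/4.
$$

It follows that $\|\phi\|^2\le\gamma'Y$. Combined with $Y\le2\|f\|\|\phi\|$, this proves the first two inequalities.

Finally, $Y\le N$ and $\|\phi\|^2\ge1/N$ imply $\gamma'Y\le5\|\phi\|^2$. The third inequality follows from

$$
1=\Big(\sum_k\phi_k(\xi_{k-1}+\xi_k)\Big)^2\le\|\phi\|^2(\|\phi\|^2+4Y)\le\|\phi\|^4(1+20/\gamma').\qquad\square
$$

**Lemma 5.2** *Consider two assets with covariance $c_-I$, holdings $s\ne0$ and $\Theta=2\rho/\ell+i\eta$. Let $z(\eta)$ be the unconstrained nominal strategy, $v=z'(0)$, and $\mathcal A(z)=-\sum_kx_k^TJx_{k-1}$. Then $\mathcal A(z(0))=0$, and $a:=-\nabla\mathcal A(z(0))^Tv$ satisfies*

$$
0<a\le4\beta\|v\|^2,\qquad \|v\|\ge\frac{\|s\|}{7\beta}\min\Big\{1,\Big(\frac{20\beta}{N^2\rho}\Big)^{1/4}\Big\}.
$$

*Proof* Put $h=2\rho/\ell\le N^2\rho/4$ and $\gamma=\nu/h$. Then $h\gamma'\le\beta$ and $\gamma'\ge4\beta/(N^2\rho)$. By (1), the stationarity equation is

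$$
h(n_{k+1}-n_k)+\nu x_k=\eta J(n_k+n_{k+1}).
$$

At $\eta=0$ its solution is $x_k=\xi_ks$, so $\mathcal A(z(0))=0$. Differentiating in $\eta$ and using Lemma 5.1 gives $v_k=f_kJs/h$. Since $\nabla_{x_k}\mathcal A=-J(n_k+n_{k+1})$,

$$
a=h^{-1}\|s\|^2f^T(L+\gamma I)f\le4h\gamma'\|v\|^2,\qquad \|v\|\ge\frac{\|s\|\|\phi\|}{2h\gamma'}.
$$

The claims follow from Lemma 5.1 and $2\cdot5^{3/4}<7$. □

If both entries of $s$ are positive, then $z(\eta)\in\mathcal R_c$ for small $\eta$. Take the singleton uncertainty sets given by $0$ and $\eta$, so that $\vartheta=|\eta|$, and let $\eta\to0$. Lemma 5.2 shows that **Theorem 4.1(b) is optimal up to a factor $14$**, for all $N$, $\rho$ and $\beta$. Assets with zero holdings can be added to reach any $m\ge2$.

We now show that the Hölder constant is optimal.

**Theorem 5.1** *Let $N\ge2$, $m\ge7$, $T>0$, $\mu\ge0$, $0\le c_-\le c_+$ and $0<\rho<\rho_*\le\Lambda/N$. Let $\mathcal R$ be $\mathcal R_0$ or $\mathcal R_c$. There are a covariance matrix with extreme eigenvalues $c_\pm$, holdings $\bar S\ge0$ and a polytope $\mathcal U\in\mathfrak U(\Lambda,\rho_*)$ with the following property. For every sufficiently small $\delta>0$, some polytope $\bar{\mathcal U}\in\mathfrak U(\Lambda,\rho_*)$ satisfies $\mathrm{Haus}_d(\mathcal U,\bar{\mathcal U})\le\delta$ and*

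$$
\frac{\|z_u-z_{\bar u}\|}{\|\bar S\|}\ge\frac1{125}\sqrt{\frac{E\delta}{N\beta\sigma}} .
$$

*Proof* The construction separates three effects. A *gate* pair lets a perturbation of size $\delta$ admit scenarios a parameter distance $t\asymp\delta/(N\sigma)$ further out. An *urgent* asset and a *loop* pair turn this into a cost increase of order $Et$. A *soft* pair turns the cost increase into a displacement of order $\sqrt{Et/\beta}$.

*Step 1: the set $\mathcal U$.* Define $\Gamma$ by

$$
\Gamma^{-1}=2\big(\cos(\theta/2)-\cos\theta\big)=4\sin(3\theta/4)\sin(\theta/4)\ge5/N^2.
$$

The inequality follows from concavity of the sine and the case $N=2$. Let $C$ be diagonal, and let $p(t,\eta)$ be the block diagonal scenario in the table. The number $\varepsilon\in(0,1]$ is chosen in Step 2.

| Block | $\Theta$ | Variance | Holdings |
|---|---|---|---|
| gate pair | $(\rho-\sigma t)\Gamma e^{i\theta/2}$ | $c_-$ | $0$ |
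| urgent asset | $(2+t)N\Lambda/4$ | $c_+$ | $1$ |
| loop pair | $\frac\Lambda4(\cot\theta+i)+(2+t)\beta_*/\ell$ | $c_-$ | $(1,0)$ |
| soft pair | $2(\rho-\sigma t)/\ell+i\eta$ | $c_-$ | $\varepsilon(1,1)/\sqrt2$ |
| remaining assets | $N\Lambda/2$ | $c_-$ | $0$ |

The loop pair is included only if $\mathcal R=\mathcal R_0$ and $N\beta_*\le\Lambda$. Note that $\|\bar S\|^2\le3$.

By (15), the gate has smallest eigenvalue $\rho-\sigma t$ whenever this number is positive. Also, $\zeta_0=\frac\Lambda4(\cot\theta+i)$ satisfies $\lambda[\zeta_0]=0$.

Consider the segment $-1\le t\le0$, $\eta=0$. In the order of the table, the blocks other than the gate have smallest eigenvalues at least

$$
2\Lambda/N,\qquad \beta_*,\qquad 2(\rho-\sigma t),\qquad 4\Lambda/N.
$$

All of these exceed $\rho$, and $\lambda(p(-1,0))=\rho_*$. On the same segment $\|M\|/N\le\Lambda/2$ and $\|A\|\le\Lambda/3$, so $|p|<\Lambda$. By continuity, there is $\epsilon_0\in(0,\rho/\sigma)$ such that

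$$
\mathcal U=\{p(t,\eta):-1\le t\le\epsilon_0,\ 0\le\eta\le\epsilon_0\}
$$

belongs to $\mathfrak U(\Lambda,\rho_*)$, and all blocks other than the gate have smallest eigenvalue above $\rho$ on $\mathcal U$. Thus $\mathcal V(\mathcal U)$ is the part of $\mathcal U$ with $t\le0$.

*Step 2: the strategy $z_u$.* Let $z(t,\eta)$ be the unconstrained nominal strategy for $p(t,\eta)$, and put $z_0=z(0,0)$. Blocks with zero holdings are not traded. If $\mathcal R=\mathcal R_c$, all other trades of $z_0$ are strictly positive by Lemma 5.1. Hence $z(t,\eta)\in\mathcal R$ for $(t,\eta)$ near $(0,0)$.

For a strategy that does not trade the gate,

$$
\Upsilon(z,p(t,\eta))=\Upsilon(z,p(0,0))+tP(z)+\eta\mathcal A(z), \tag{16}
$$

where $\mathcal A$ refers to the soft pair and

$$
P(z)=\frac{N\Lambda}8\|n^{\rm urgent}\|^2+\frac{\beta_*}{2\ell}\|n^{\rm loop}\|^2-\frac\sigma\ell\|n^{\rm soft}\|^2 .
$$

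We estimate $P_0=P(z_0)$. For the urgent asset, Lemma 5.1 applies with $\gamma'=4(1+\mu Tc_+/\Lambda)/N^2$. The first term of $P_0$ is therefore at least $\Lambda\omega/40$.

For the loop pair, let $w_k=i(1-e^{2ik\theta})$. Then $w_0=w_N=0$ and $\sum_kw_k=iN$. Moreover, $w_k-w_{k+1}=e^{2i\theta}(w_{k-1}-w_k)$ and $\bar\zeta_0e^{2i\theta}=\zeta_0$, so $w$ lies in the kernel of the Hessian of $\zeta_0$. Take the real inner product of the stationarity equation with $w$. By (3), the part $\zeta_0$ contributes $-\Lambda/2$. Hence

$$
\frac\Lambda2=\frac{2\beta_*}\ell\sum_k(w_{k-1}-w_k)^Tn_k+\nu\sum_kw_k^Tx_k .
$$

We have $|w_{k-1}-w_k|\le2\pi/N$, $|w_k|\le2$ and $|x_k|\le\sqrt N\|n^{\rm loop}\|$. The right side is thus at most $4\beta_*N^{3/2}\|n^{\rm loop}\|$. Consequently the second term of $P_0$ is at least $\Lambda^2/(1280N\beta_*)$.

The third term is at least $-\sigma\varepsilon^2/\ell$. Choose $\varepsilon$ so that $\sigma\varepsilon^2/\ell\le\Lambda\omega/80$. If the loop pair is absent, then $E\le2\Lambda\omega$. In all cases,

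$$
P_0\ge E/1280. \tag{17}
$$

Since $P_0>0$ and $\mathcal A(z_0)=0$, (16) shows that $(z_0,p(0,0))$ is a saddle point on $\mathcal R\times\mathcal V(\mathcal U)$. Thus $z_u=z_0$.

*Step 3: the set $\bar{\mathcal U}$.* From now on, asymptotic notation refers to $\delta\downarrow0$ with all other data fixed. Let $a$ and $v$ be given by Lemma 5.2 for the soft pair, with $v$ extended by zero to the other assets. Put

$$
t=\frac{2\delta}{N\sigma},\qquad \eta=\sqrt{\frac{tP_0}{2a}} .
$$

Let $\zeta$ be the gate entry of $p(t,\eta)$. Rotate it to $\zeta'=\zeta e^{-i\alpha}$, with $\alpha>0$ small, so that $\lambda[\zeta']=\rho$. By (15), this means

$$
2|\zeta|\big(\cos(\theta/2-\alpha)-\cos(\theta/2)\big)=\sigma t .
$$

A solution exists with $\alpha=O(t)$ and $|\zeta'-\zeta|=(1+o(1))\,\sigma t/\sqrt\ell<\delta$.

Let $\bar p$ be obtained from $p(t,\eta)$ by subtracting $\zeta'-\zeta$ from the gate block of $G$, leaving $H$ unchanged. Set $\bar{\mathcal U}=\mathrm{conv}(\mathcal U\cup\{\bar p\})$. For small $\delta$ we have

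$$
\bar{\mathcal U}\in\mathfrak U(\Lambda,\rho_*),\qquad \mathrm{Haus}_d(\mathcal U,\bar{\mathcal U})\le\delta,\qquad \bar p\in\mathcal V(\bar{\mathcal U}).
$$

Any other point of $\mathcal V(\bar{\mathcal U})$ has the form $b\bar p+(1-b)p(t_1,\eta_1)$, with $0\le b<1$. We claim that

$$
t_1\le O(t^2),\quad\text{uniformly over such points.} \tag{18}
$$

Indeed, the real linear functional

$$
\psi(\chi)=2\,\mathrm{Re}\,\chi-2\cos\theta\ \mathrm{Re}\big(\chi e^{-i(\theta/2-\alpha)}\big)
$$

majorizes $\lambda[\chi]$ and equals $\rho$ at $\zeta'$. Its value at the gate entry of $p(t_1,\eta_1)$ must therefore be at least $\rho$. That value is $(\rho-\sigma t_1)\big(1+2\Gamma\cos\theta\,(1-\cos\alpha)\big)$, and (18) follows.

*Step 4: the strategy $z_{\bar u}$.* The nominal strategy for $\bar p$ is $\bar z=z(t,\eta)$, because the gate is not traded. The map $z(\cdot,\cdot)$ is smooth near the origin and $\eta^2=O(t)$. Hence

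$$
\bar z=z_0+\eta v+O(t),\qquad P(\bar z)=P_0+o(1)>0,\qquad \mathcal A(\bar z)=-a\eta+O(t)<0 .
$$

By (16),

$$
\Upsilon(\bar z,\bar p)-\Upsilon(\bar z,p(0,0))=tP_0-a\eta^2+o(t)=\tfrac12tP_0+o(t).
$$

For $p(t_1,\eta_1)$ as in (18), the corresponding difference is $t_1P(\bar z)+\eta_1\mathcal A(\bar z)\le O(t^2)$. Thus $\bar p$ maximizes $\Upsilon(\bar z,\cdot)$ over $\mathcal V(\bar{\mathcal U})$ for small $\delta$, and $z_{\bar u}=\bar z$. Lemma 5.2 and (17) now give

$$
\|z_{\bar u}-z_u\|^2=(1+o(1))\frac{tP_0\|v\|^2}{2a}\ge(1+o(1))\frac{E\delta}{5120\,N\beta\sigma}.
$$

Since $\|\bar S\|^2\le3$ and $3\cdot5120<125^2$, the theorem follows. □

By (7), the same sets show that (12) is optimal up to an absolute factor.

## 6 Implications of the bounds

### 6.1 Implications for the regularization parameter

The quantity $E$ does not depend on $\rho$. Under the hypotheses of Theorem 5.1, the worst case Hölder constant therefore depends on $\rho$, up to an absolute factor, through

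$$
\big((\rho+\nu)(\rho_*-\rho)\big)^{-1/2}.
$$

If $\nu<\rho_*$, this is smallest at $\rho=(\rho_*-\nu)/2$. For a risk neutral trader it is symmetric about $\rho_*/2$. In the worst case, excessive regularization is thus as harmful as insufficient regularization.

### 6.2 Implications for the number of periods

Fix $T$ and refine the trading grid. For a fixed scenario with $G$ symmetric and $H+H^T\succ0$, we have $N\lambda(p)\to\pi^2\lambda_{\min}(H+H^T)/T$. The natural scale of $\rho$ and $\rho_*$ is therefore $1/N$. If $N\rho$ and $N\rho_*$ are fixed, the second bound in (11) is uniform in both $N$ and $m$. It also controls the largest deviation in holdings over the horizon.

On this scale, with $\mu=0$, the worst case matrices $\Theta$ have norm of order $N$. As $\vartheta\to0$, the explicit coefficients of $\vartheta$ in [9, Theorem 6.2(a), (b)] are then of order $\sqrt m\,N^3$ and $m^3N^{15}$, respectively. Both coefficients in Theorem 4.1 are $O(\sqrt N)$.

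### 6.3 Implications for interval uncertainty sets

The three-asset experiments in [9] perturb the upper bounds of an interval set. If two interval sets in a fixed class $\mathfrak U(\Lambda,\rho_*)$ lie entirely in $\{\lambda\ge\rho\}$, their strategies differ by $O(\delta)$. Indeed, $F_u-F_{\bar u}$ is then a sum of endpoint differences multiplied by positive or negative parts of quadratics in $z$. It is Lipschitz on bounded sets with constant $O(\delta)$, and (7) gives the claim.

An active eigenvalue constraint can destroy this Lipschitz property.

**Proposition 6.1** *Let $m=2$, $N\ge2$, $\mu=0$, $\mathcal R=\mathcal R_0$, $\bar S=(1,0)^T$ and $\rho=\ell/2$. For small $t>0$, consider the scenarios*

$$
H=\frac\tau2\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad G=\begin{pmatrix}a&t\\b&0\end{pmatrix},\qquad a\ge0,\quad |b|\le1 .
$$

*Let $\mathcal U$ be given by $a\le\frac12$, and $\bar{\mathcal U}$ by $a\le\frac12-\frac23t^2$. These interval sets are at distance $\frac23t^2$ and belong to a fixed class $\mathfrak U(\Lambda,3\ell/4)$. Nevertheless,*

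$$
\liminf_{t\downarrow0}\|z_u-z_{\bar u}\|/t>0 .
$$

*Proof* Both sets contain the scenario $(a,b)=(0,t)$, for which $\lambda\to\ell$. This proves membership in the class.

The coefficients of $a$ and $b$ in $\Upsilon(z,\cdot)$ are $c_1=\sum_kx_{k,1}n_{k,1}$ and $c_2=\sum_kx_{k,2}n_{k,1}$. At $z^\circ$ they equal $(N-1)/(2N)$ and $0$. The scenario $(a,b)=(\frac12-\frac23t^2,\,t)$ is symmetric, and $\lambda=\ell\lambda_{\min}(M)=\rho$ there. By (3), it forms a saddle point with $z^\circ$ for $\bar{\mathcal U}$. Thus $z_{\bar u}=z^\circ$.

At $(a,b,t)=(\frac12,0,0)$ the smallest eigenvalue is simple, and $\partial_a\lambda=-\ell$. Moreover, $\lambda$ is nonincreasing in $a$. For small $(b,t)$, the constraint $\lambda\ge\rho$ therefore reads $a\le g(b,t)$, with $g$ smooth. Since $\lambda\le\ell(1-a)$, we have $g\le\frac12$. Transposing $\Theta$ conjugates $W_p$ by time reversal, so $g(b,t)=g(t,b)$. Together with $g(t,t)=\frac12-\frac23t^2$, this gives

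$$
\partial_bg(t,t)=-\tfrac23t .
$$

Suppose that $y=z_u-z^\circ=o(t)$ along a sequence, and let $(a_t,b_t)$ be the worst case for $\mathcal U$. By (3), every block of $W_{p_u}y$ equals $(0,t-b_t)^T/N$. Hence $b_t=t+o(t)$. At $z_u$ we have $c_1\to(N-1)/(2N)$ and $c_2=o(t)$. Maximality of $c_1a+c_2b$ forces $a_t=g(b_t,t)$ and

$$
c_1\,\partial_bg(b_t,t)+c_2=0 .
$$

This contradicts $\partial_bg(b_t,t)=-\frac23t+o(t)$. □

## 7 Concluding remarks

For the linear impact model of [9], the regularized robust strategy is $1/2$-Hölder in the uncertainty set whenever the eigenvalue constraint has a positive margin. For $m\ge7$ and $N\rho_*\le\Lambda$, the best constant is $\sqrt{E/(N\beta\sigma)}$ up to an absolute factor. With no margin, continuity holds exactly when all retained scenarios have the same nominal strategy.

We have not optimized the numerical constants, and we do not know the least number of assets for which Theorem 5.1 holds. We also do not claim that Theorem 4.1(a) is optimal in all parameter ranges.
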